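\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Finite volume corrections to non-degenerate\\ $k$-step Parisi solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the leading finite volume correction to the Parisi formula when replica symmetry is broken at any finite number $k$ of steps. The models are Ising spin glasses in zero field, given by a finite mixture of at least $k$ even $p$-spin interactions. If the Parisi solution is non-degenerate, with value $\cP$ and block sizes $m_1,\dots,m_k$, we prove that
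\[
\ov{\ln Z_N}=N\cP-\frac12\Big(\frac1{m_1}+\dots+\frac1{m_k}\Big)\ln N+O\big((\ln N)^{3/4}\big).
\]
Such models exist for every $k$ and every choice of the block sizes.
\end{abstract}

\section{Introduction}

The Parisi formula gives the term of order $N$ in the free energy of a mean field spin glass with $N$ spins \cite{G,T06}. Much less is known about the next term. Even the replica method meets a difficulty here: the sizes of the blocks are fixed by a stationarity condition, but they are not among the variables over which one integrates.

Campellone, Parisi and Virasoro \cite{CPV} proposed a way out for one step of replica symmetry breaking. By summing over block matrices with an integer number of replicas they turned the block size $m$ into an integration variable. The additional integral produces a term $-\frac1{2m}\ln N$ in the averaged logarithm of the partition function. They expected this term to be general, and they suggested testing it on $p$-spin models. Fluctuating block sizes were studied further by Derrida and Mottishaw \cite{DM}.

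The logarithm is known in the random energy model \cite{D,BKL}, and in its hierarchical version, where the frozen levels contribute additively \cite{BK}. It is also known in the pure spherical $p$-spin model at zero and at sufficiently low temperature \cite{SZ,S}. These proofs rely either on independence or on an explicit description of the pure states. Quantitative versions of the Parisi formula for the Sherrington--Kirkpatrick model were obtained recently by Aronow and Lopatto \cite{AL1}. We know of no earlier determination of the leading correction in a $p$-spin model with two or more steps.

In this paper we prove that \emph{each step contributes its own logarithm}, with coefficient $-1/(2m_j)$. We work with Ising spins, even interactions and zero field. We assume that the Parisi solution has $k$ steps and is non-degenerate, and that at least $k$ values of $p$ are present. For $k=1$ this is the logarithmic term predicted in \cite{CPV}.

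The proof does not construct the pure states. In Guerra's interpolation, at time $t$, the spins are coupled to a hierarchical field of total variance of order $v=N(1-t)$. When $v\gg\sqrt N$ this field dictates the overlaps, and the interpolation loses almost nothing. When $\ln N\ll v\ll\sqrt N$ the overlap is wrong by one step with a probability of order $1/v$. A sum rule determines this probability, and the loss turns out to be $\sum_jm_j^{-1}\,dv/v$. Integration up to $v=\sqrt N$ gives the result.

\section{A short description of the Parisi solution}

Let $\xi(x)=\sum_p\beta_p^2x^p$ be a finite sum over even $p\ge2$. The temperature is absorbed in the coefficients. For $\sigma\in\{\pm1\}^N$ put
\[
H_p(\sigma)=N^{-(p-1)/2}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},\quad
H=\sum_p\beta_pH_p,\quad Z_N=\sum_\sigma e^{H(\sigma)} .
\]
The couplings $g$ are independent standard Gaussians, and a bar denotes the average over them. Thus $\ov{H(\sigma^1)H(\sigma^2)}=N\xi(R)$, where $R=\sigma^1\cdot\sigma^2/N$.

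A $k$-step order parameter consists of numbers
\[
0=q_0<q_1<\dots<q_k<q_{k+1}=1,\qquad 0<m_1<\dots<m_k<m_{k+1}=1 .
\]
We write $\theta(q)=q\xi'(q)-\xi(q)$ and
\[
b_j=\xi'(q_j),\qquad a_j=b_j-b_{j-1},\qquad \theta_j=\theta(q_j)-\theta(q_{j-1}).
\]
Let $T_{m,a}F(x)=m^{-1}\ln\mathbf E\,e^{mF(x+z)}$, with $z$ a centered Gaussian of variance $a$. Define $\phi(b_{k+1},x)=\ln2\cosh x$, and $\phi(b,\cdot)=T_{m_j,b_j-b}\,\phi(b_j,\cdot)$ for $b\in[b_{j-1},b_j]$. The Parisi functional is $\cP=\psi(1)$, where
\[
\psi(t)=\phi(0,0)-\frac t2\sum_{j=1}^{k+1}m_j\theta_j .
\]

Let $x_0=0$ and $dx_b=m_j\phi'(b,x_b)\,db+dW_b$ on $[b_{j-1},b_j]$, where $W$ is a Brownian motion and primes on $\phi$ are derivatives in $x$. Put
\[
\Gamma(b)=\mathbf E\,\phi'(b,x_b)^2,\qquad h(b)=\mathbf E\,\phi''(b,x_b).
\]
By It\^o's formula $\phi'(b,x_b)$ is a martingale, $\Gamma'=\mathbf E(\phi'')^2>0$, and $h'=-m_j\Gamma'$ on $(b_{j-1},b_j)$. Hence
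\begin{equation}\label{kappa}
\kappa_j=\max_b\,\big(h(b)+m_j\Gamma(b)\big)\quad\text{is attained exactly on }[b_{j-1},b_j].
\end{equation}
The derivative of $\phi(0,0)$ with respect to $a_j$ is $\kappa_j/2$. Its derivative with respect to the value of $m$ used on an interval $I$ is $\frac12\int_I\Gamma$.

The first variation of the Parisi functional is described by
\[
f(q)=\theta(q)-\int_0^{\xi'(q)}\Gamma(b)\,db .
\]
Our order parameter is the Parisi solution, that is, the minimizer among all order parameters, if and only if $f\ge0$ on $[0,1]$ and $f(q_0)=\dots=f(q_k)=0$ \cite{JT}. In that case $\Gamma(b_j)=q_j$ and $\xi''(q_j)\Gamma'(b_j)\le1$ for $0\le j\le k$, and
\begin{equation}\label{kappa2}
\kappa_j=1-\sum_{r=j}^k(m_{r+1}-m_r)q_r .
\end{equation}
We call the solution \emph{non-degenerate} if the inequalities are strict:
\begin{equation}\label{nd}
f>0\ \text{ on }[0,1]\setminus\{q_0,\dots,q_k\},\qquad \xi''(q_j)\Gamma'(b_j)<1\ \text{ for }0\le j\le k .
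\end{equation}
In words, no further step is about to appear, and the replicon modes are massive.

\begin{theorem}\label{main}
Let $k\ge1$, and let $\xi$ be a finite even mixture with at least $k$ non-zero coefficients. Assume that its Parisi solution in zero field has $k$ steps and is non-degenerate. Then
\[
\ov{\ln Z_N}=N\cP-\frac\Lambda2\ln N+O\big((\ln N)^{3/4}\big),\qquad \Lambda=\sum_{j=1}^k\frac1{m_j}.
\]
The same expansion holds for $s^{-1}\ln\ov{Z_N^s}$, for every fixed $0<s<m_1$.
\end{theorem}

For the one-step phase of the pure $p$-spin model see \cite{Z}. Examples with arbitrary $k$ are given in Section~\ref{ex}.

\section{An exact representation of the correction}

We use Guerra's interpolation \cite{G} with a positive number $s$ of replicas, as in \cite{T07}. Fix $m_0=s\in(0,m_1)$ and put $\Delta_r=m_{r+1}-m_r$. The index $r$ always runs from $0$ to $k$. Positive constants $c,C$ depend only on $\xi$ and $s$, and $N$ is large.

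Let $0\le t\le1$ and $v=N(1-t)$. The variables of level $0$ are the couplings $g$. The variables of level $j=1,\dots,k+1$ form a vector $z_j\in\mathbb R^N$ of independent centered Gaussians of variance $(1-t)a_j$. We call $\gamma_j$ the law of level $j$, and we put $\mathcal H(\sigma)=\sqrt t\,H(\sigma)+\sum_jz_j\cdot\sigma$ and
\[
X_{k+1}=\ln\sum_\sigma e^{\mathcal H(\sigma)},\qquad X_{j-1}=\frac1{m_j}\ln\int e^{m_jX_j}d\gamma_j,\qquad Y_j=X_j-X_{j-1}.
\]
The recursion ends with a number $\varphi(t)=X_{-1}$. We have $\varphi(0)=N\phi(0,0)$ and $\varphi(1)=s^{-1}\ln\ov{Z_N^s}$.

Let $\PP$ be the law under which the levels are drawn successively with densities $e^{m_jY_j}$, and $\sigma$ is then drawn from the Gibbs measure of $\mathcal H$. Its density, relative to the Gaussian laws and counting measure, is
\begin{equation}\label{dens}
\exp\Big(\mathcal H(\sigma)-\sum_r\Delta_rX_r-s\varphi\Big).
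\end{equation}
Let $\cF_r$ be generated by the levels $0,\dots,r$. Let $\PP_r$ be the law of two copies that share these levels and are conditionally independent given them. Under $\PP_r$, $R$ is the overlap of the two copies. Under $\PP_0$ its law is symmetric, since $H$ is even.

A derivative of $X_r$ is the conditional expectation, given $\cF_r$, of the same derivative of $\mathcal H(\sigma)$. Gaussian integration by parts in (\ref{dens}) therefore gives
\begin{equation}\label{ibp}
\E H_p(\sigma)=N\sqrt t\,\beta_p\Big(1-\sum_r\Delta_r\E_rR^p\Big),\qquad
\E\,z_j\cdot\sigma=a_jv\Big(1-\sum_{r\ge j}\Delta_r\E_rR\Big),
\end{equation}
and consequently
\begin{equation}\label{phider}
\varphi'(t)=-\frac N2\Big(\theta(1)+\sum_r\Delta_r\E_r\big[\xi(R)-b_rR\big]\Big).
\end{equation}
Put $B(x,q)=\xi(x)-x\xi'(q)+\theta(q)$, so that $0\le B(x,q)\le C(x-q)^2$. The deficit $D(t)=N\psi(t)-\varphi(t)$ satisfies
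\begin{equation}\label{D}
D(0)=0,\qquad D'(t)=\frac N2\sum_r\Delta_r\E_rB(R,q_r).
\end{equation}
In particular $0\le D'\le CN$. Our task is to compute $D(1)$.

We shall also need a \emph{shifted system}, marked by a tilde. In it $m_1,\dots,m_k$ are increased by $\delta\in[0,\delta_0]$, while the $a_j$ are unchanged. Here $\delta_0$ is one tenth of the smallest gap between $0,m_0,\dots,m_{k+1}$. Equations (\ref{dens})--(\ref{phider}) hold for it too. Moreover
\begin{equation}\label{shift}
\varphi\le\tilde\varphi\le\varphi+Cv .
\end{equation}
Indeed, by Jensen's inequality $\varphi$ increases with the $m_j$, and the fields add to it an amount between $0$ and $v\xi'(1)/2$.

\begin{lemma}\label{fluc}
Under $\PP$, and also in the shifted system,
\[
\operatorname{Var}H_p(\sigma)\le N,\qquad \operatorname{Var}(z_j\cdot\sigma)\le a_jv,\qquad \PP(|Y_j-\E Y_j|\ge x)\le2e^{-cx^2/N},
\]
and $\E e^{m_j|Y_j|}\le1+e^{Cv}$.
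\end{lemma}

\begin{proof}
Each $X_r$ is a convex function of the Gaussian variables. By (\ref{dens}), their law given $\sigma$ has a log-concave density relative to the Gaussian law. For such a law, an $L$-Lipschitz function of the standardized variables has variance at most $L^2$ and tails at most $2e^{-x^2/2L^2}$ around its mean \cite{L}. Here $L$ is $\sqrt N$, $\sqrt{a_jv}$ and $C\sqrt N$ respectively.

Now change the sign of one spin, together with the corresponding signs of the couplings and fields. This leaves (\ref{dens}), $H_p(\sigma)$, $z_j\cdot\sigma$ and $Y_j$ invariant. Hence the conditional laws of these three variables do not depend on $\sigma$, and the first three bounds follow.

Finally, $\E e^{-m_jY_j}=1$. Also $\E[e^{m_jY_j}|\cF_{j-1}]=\int e^{2m_jY_j}d\gamma_j\le e^{Cv}$ by Gaussian concentration in $z_j$, because $X_{j-1}\ge\int X_j\,d\gamma_j$.
\end{proof}

\begin{lemma}\label{means}
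Let $t\ge1/2$, $\beta_p\ne0$ and $1\le j\le k$. Then
\begin{align}
\sum_r\Delta_r\E_rR^p&=\sum_r\Delta_rq_r^p+O\big(\sqrt{D/N}\big),\label{mom}\\
\sum_r\tilde\Delta_r\tilde\E_rR^p&=\sum_r\Delta_rq_r^p+O\big(\sqrt{(D+v)/N}\big),\label{momt}\\
\E Y_j&=\tfrac12m_j\theta_jv+O\big(\sqrt{ND}\big).\label{EY}
\end{align}
\end{lemma}

\begin{proof}
Suppose that, on a fixed neighbourhood of a point, a convex function lies below a function whose second derivative is $O(N)$. If the gap at the point is $D\le CN$, comparison of difference quotients shows that the two derivatives there differ by $O(\sqrt{ND})$.

Vary $\beta_p$, keeping the fields fixed; $\varphi$ is convex in $\beta_p$. Let $a_j^*,\theta_j^*$ correspond to the modified mixture and the same $q_j$. Interpolating as in (\ref{D}), we bound $\varphi/N$ by $\phi(0,0)-\frac t2\sum_jm_j\theta_j^*$, where $\phi$ is computed with variances $ta_j^*+(1-t)a_j$. By (\ref{kappa2}) and summation by parts, the derivative of this bound at the original point is $t\beta_p(1-\sum_r\Delta_rq_r^p)$. Comparison with $\partial\varphi/\partial\beta_p=\sqrt t\,\E H_p(\sigma)$ gives (\ref{mom}). The same argument and (\ref{shift}) give (\ref{momt}).

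Next, $\varphi$ is convex in $1/m_j$ by H\"older's inequality, and $\partial\varphi/\partial m_j=\E Y_j/m_j$. The bound $\varphi\le N\psi$ persists when $m_j$ varies. Since $f(q_{j-1})=f(q_j)=0$, we have $\partial\psi/\partial m_j=\frac12(1-t)\theta_j$. This gives (\ref{EY}).
\end{proof}

\section{Two coupled copies}

We control the overlaps by Talagrand's method \cite{T06}. Lemmas~\ref{prob} and~\ref{GT}, and part (b) of Lemma~\ref{loc}, adapt his arguments. We give the proofs because we need errors of order one, and uniformity up to $t=1$.

Fix $r$ and a set $A\subset[-1,1]$. Take two copies that share the levels $0,\dots,r$, and put
\[
\Psi_{k+1}=\ln\sum_{R\in A}e^{\mathcal H^1(\sigma^1)+\mathcal H^2(\sigma^2)},\qquad \Psi_{j-1}=\frac1{n_j}\ln\int e^{n_j\Psi_j},\qquad\Psi=\Psi_{-1}.
\]
The integral is over the Gaussian variables of level $j$. The exponent is $n_j=m_j/2$ for $j\le r$ and $n_j=m_j$ for $j>r$. For a chosen $j\in\{1,\dots,k\}$ and $|\delta|\le\delta_0$, let $\Psi^\delta$ be the result when $m_j$ alone is replaced by $m_j+\delta$ in this recursion. Put $\hat Y_j=(Y_j^1+Y_j^2)/2$.

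\begin{lemma}\label{prob}
For every real $y$,
\[
\PP_r\big(R\in A,\ \delta(\hat Y_j-y)\ge0\big)\le\exp\frac s2\Big(\Psi^\delta-2\varphi-\frac{2\delta y}{m_j+\delta}\Big).
\]
In particular $\PP_r(R\in A)\le\exp\frac s2(\Psi-2N\psi+2D)$.
\end{lemma}

\begin{proof}
Let $S_l=X_l^1+X_l^2$, and let $P_l$ be the conditional probability of $R\in A$ given the levels up to $l$. Under $\PP_r$, level $l$ has density $e^{n_l(S_l-S_{l-1})}$.

Take $\delta=0$ first. The inequality $P_l\le e^{n_l(\Psi_l-S_l)}$ holds for $l=k+1$. Integrating it gives $P_{l-1}\le e^{n_l(\Psi_{l-1}-S_{l-1})}$. We may then lower $n_l$ to $n_{l-1}$, because $P_{l-1}\le P_{l-1}^{n_{l-1}/n_l}$. The claim follows by induction.

In general we use the modified exponent $n_j'$. At level $j$ we bound the indicator of the second condition by $e^{(n_j'-n_j)(S_j-S_{j-1}-2y)}$. From then on $\Psi_l-S_l$ is decreased by $2y(n_j'-n_j)/n_j'=2\delta y/(m_j+\delta)$.
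\end{proof}

We bound $\Psi$ by a one-site functional. A \emph{piece} with label $m$ and variance $a$ is an operator $T_{n,S}$ on functions of two variables, where $S$ is now a covariance matrix. It is \emph{independent} if $(n,S)=(m,aI)$. It is \emph{correlated along} $e=(1,\pm1)$ if $(n,S)=(m/2,a\,ee^{\mathsf T})$. Given a list of pieces, we arrange them by increasing exponent $n$ (pieces with equal exponents commute) and put
\[
V(\lambda)=T_1\cdots T_LF_\lambda(0,0),\qquad F_\lambda(x)=\ln\sum_{\varepsilon_1,\varepsilon_2=\pm1}e^{\varepsilon_1x_1+\varepsilon_2x_2+\lambda\varepsilon_1\varepsilon_2}.
\]
All derivatives of $F_\lambda$ are bounded. So, for a fixed arrangement, $V$ is a smooth function of $\lambda$, of the labels and of the variances, down to zero variance. All Taylor remainders below are therefore uniform.

For $u\in[-1,1]$ we use the list made of the following pieces.
\begin{itemize}
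\item \emph{Field pieces.} The $j$-th has label $m_j$ and variance $(1-t)a_j$. It is correlated along $(1,1)$ if $j\le r$, and independent otherwise.
\item \emph{Trial pieces.} Cut $[0,1]$ at the $q_j$ and at $|u|$. An interval $[x,y]\subset[q_{j-1},q_j]$ gives a piece with label $m_j$ and variance $t(\xi'(y)-\xi'(x))$. It is correlated along $(1,\sgn u)$ if $y\le|u|$, and independent otherwise. We take $\sgn0=1$.
\end{itemize}
Labels may be modified by at most $\delta_0$, the field labels being those used in $\Psi$. Let $\Theta$ be the sum, over the trial pieces, of the label times $\theta(y)-\theta(x)$. With unmodified labels, $2\phi(0,0)-t\Theta=2\psi(t)$.

\begin{lemma}\label{GT}
$\displaystyle\Psi\le N\Big(V(\lambda)-t\Theta+\sup_{R\in A}\big(tB(R,u)-\lambda R\big)\Big)$.
\end{lemma}

\begin{proof}
Give each piece its own level, with independent Gaussian fields at the $N$ sites. Multiply $H$ by $\sqrt\tau$ and the trial fields by $\sqrt{1-\tau}$. At $\tau=1$ the recursion gives $\Psi$.

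The trial fields up to level $l$ have covariance $t\xi'(Q_l)$, entry by entry. Here $Q_l$ has diagonal entries $y$ and off-diagonal entries $\sgn(u)\min(y,|u|)$, where $y$ is the end of the last interval used, and $Q_0=0$. The computation leading to (\ref{D}) shows that the derivative in $\tau$ is
\[
Nt\big(\E B(R,u)-\Theta\big)-\frac{Nt}2\sum_{l=0}^L(n_{l+1}-n_l)\sum_{a,b=1}^2\E_lB(R^{ab},Q_l^{ab}).
\]
In this formula the expectations refer to the interpolating system, $R^{ab}$ are the overlaps between two pairs that separate after level $l$, $n_0=s/2$ and $n_{L+1}=1$. The last sum is non-negative. At $\tau=0$ we bound the indicator of $R\in A$ by $\exp N(\lambda R-\inf_{x\in A}\lambda x)$, and the sites decouple.
\end{proof}

Let $d(u)$ be the distance from $|u|$ to $\{q_0,\dots,q_k\}$. Fix $\epsilon>0$ smaller than one third of every gap $q_j-q_{j-1}$. By (\ref{nd}) we can also require that $\xi''(u)\Gamma'(\xi'(u'))\le1-c$ whenever $u,u'\ge0$ are within $\epsilon$ of the same $q_r$.

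\begin{lemma}\label{loc}
\begin{enumerate}
\item[(a)] For all $t$, $\ \E_r\big[(R-q_r)^2;|R-q_r|\le\epsilon\big]\le C(D+1)/N$.
\item[(b)] For $t\le t_0<1$, $\ \PP_r(|R-q_r|>\epsilon)\le(N+1)e^{sD-c(t_0)N}$ with $c(t_0)>0$.
\item[(c)] For all $t$ and $u$, $\ \PP_r(R=u)\le\exp\big(C(D+v)-cNd(u)^2\big)$. The same bound holds for $\tilde\PP_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) and (b) we may assume $u\ge0$ when $r=0$, by symmetry. Suppose first that $q_{r-1}\le u\le q_{r+1}$, with $q_{-1}=0$. Then the whole list runs through the labels $m_j$ in order, with total variances $a_j$. It is correlated up to the accumulated variance
\[
b_*=(1-t)b_r+t\xi'(u),
\]
and independent afterwards. The weights defined by the operators describe two copies of the diffusion $x_b$, equal up to $b_*$ and conditionally independent afterwards. Therefore
\begin{equation}\label{reg}
V(0)=2\phi(0,0),\qquad V'(0)=\Gamma(b_*).
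\end{equation}
Now modify the label of the trial piece lying between $q_r$ and $u$. Up to sign, the derivative of $V(0)-t\Theta$ is
\begin{equation}\label{mvar}
t\big(\theta(u)-\theta(q_r)\big)-\int_{b_r}^{b_*}\Gamma=f(u_*)+\big[(1-t)\theta(q_r)+t\theta(u)-\theta(u_*)\big],
\end{equation}
where $\xi'(u_*)=b_*$. The bracket is positive if $0<t<1$ and $u\ne q_r$, because $\theta$ is a strictly convex function of $\xi'$.

(a) For $|u-q_r|\le\epsilon$ we have $|\Gamma(b_*)-u|\ge c|u-q_r|$. Take $A=[u-N^{-1/2},u+N^{-1/2}]$ in Lemma~\ref{GT}, and let $\lambda$ be a small multiple of $u-\Gamma(b_*)$. By (\ref{reg}) and Lemma~\ref{prob},
\[
\PP_r(R\in A)\le\exp\big(sD+C-cN(u-q_r)^2\big).
\]
We sum over a covering by such intervals, using the bound when $N(u-q_r)^2\ge C(D+1)$.

(b) By continuity and compactness it is enough to find, for each $t<1$ and $u\ne q_r$, a choice with $V(\lambda)-t\Theta-\lambda u<2\psi(t)$. For $t=0$, (\ref{reg}) holds for every $u$ with $b_*=b_r$, and we vary $\lambda$. For $t>0$ and $q_{r-1}\le u\le q_{r+1}$ we use (\ref{mvar}).

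In the remaining cases we show that $V(0)<2\phi(0,0)$. The list now contains either an independent piece together with a correlated piece of larger label, or pieces correlated along both diagonals. Apply a piece with label $m$ and variance $a$ to $F(x_1)+F(x_2)$, where $F$ is even and strictly convex. The result is at most $T_{m,a}F(x_1)+T_{m,a}F(x_2)$. For a correlated piece this is the Cauchy--Schwarz inequality, and it is strict off the diagonal of the piece. Thus $V(0)$ is at most twice a composition of one-dimensional operators.

By Minkowski's inequality, $T_{m,a}T_{m',a'}F<T_{m',a'}T_{m,a}F$ when $m>m'$ and $a,a'>0$. So this composition is at most $\phi(0,0)$, and it is strictly smaller if the labels are out of order. If they are in order, some correlated piece is preceded by a piece that moves the point off its diagonal. The Cauchy--Schwarz inequality is then strict.

(c) At $t=1$ there is a choice with $V(\lambda)-\Theta-\lambda u\le2\cP-c\,d(u)^2$. Indeed, the sign of $u$ is then irrelevant. We use (\ref{reg}) when $d(u)\le\epsilon$. Otherwise we use (\ref{mvar}), which equals $f(|u|)\ge c$. Keeping this choice for general $t$ changes the bound by $O(1-t)$, whatever the field labels are. Since $\tilde\varphi\ge\varphi\ge N\cP-D$, Lemma~\ref{prob} and its analogue for the shifted system give (c).
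\end{proof}

Near $t=1$, part (c) allows $R$ to be close to any of the values $\pm q_i$. We now show that only errors by one step matter, and that such an error fixes the value of $\hat Y_j$. For $1\le j\le k$ put
\[
y_j^-=\tfrac12m_ja_jq_{j-1}v,\qquad y_j^+=\tfrac12m_ja_jq_jv .
\]

\begin{lemma}\label{step}
\begin{enumerate}
\item[(a)] If $|u|\ge q_{r+1}+\epsilon$, or if $r\ge1$ and $u\le q_{r-1}-\epsilon$, then
\[
\PP_r(R=u)\le\exp\big(sD+Cv(1-t)-cv\big).
\]
\item[(b)] Let either $r=j$ and $|u-q_{j-1}|\le\epsilon$ (sign $-$), or $r=j-1$ and $\big||u|-q_j\big|\le\epsilon$ (sign $+$). For $0<x\le1$,
\[
\PP_r\big(R=u,\,|\hat Y_j-y_j^\pm|\ge xv\big)\le2\exp\big(sD+Cv(1-t+d(u)^2)-cx^2v\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\lambda=0$ and unmodified trial labels, and expand $V$ to first order in $1-t$. Reducing the trial variances contributes $-(1-t)\sum_ja_j\kappa_j$.

Consider the trial list at $t=1$, and let $F$ be the function it produces at accumulated variance $b$. Inserting there a piece $(n,aS)$ contributes $\frac a2\mathbf E[\operatorname{tr}(S\nabla^2F)+n\nabla F\cdot S\nabla F]$ to first order. The expectation is over two copies of $x_b$ that agree, up to the sign of $u$, until $b_u=\xi'(|u|)$.

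Let $b^+$ and $b^-$ be the larger and the smaller of $b$ and $b_u$. Let $\partial_\parallel$ and $\partial_\perp$ be the derivatives along $(1,\sgn u)$ and $(1,-\sgn u)$. Then
\begin{align*}
\mathbf E\,\partial_\parallel^2F&=2h(b),&\mathbf E(\partial_\parallel F)^2&=2\big(\Gamma(b)+\Gamma(b^-)\big),\\
\mathbf E\,\partial_\perp^2F&=2h(b^+),&\mathbf E(\partial_\perp F)^2&=2\big(\Gamma(b)-\Gamma(b^-)\big).
\end{align*}
For $b\ge b_u$ this follows from $F=\phi(b,x_1)+\phi(b,x_2)$. For $b<b_u$ the point lies on the diagonal, where $F=2\phi$ and $\partial_\perp F=0$. The last equality implies that $\partial_\perp^2F$ is the conditional expectation of its value at $b_u$.

Lemma~\ref{GT} now gives
\begin{equation}\label{exp}
\Psi\le2N\psi(t)+v\sum_{j=1}^{k+1}a_j(c_j-\kappa_j)+Cv(1-t).
\end{equation}
If the $j$-th field piece has label $m$ and is inserted at $b$, its coefficient is
\[
c_j=\begin{cases}
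\frac12\big(h(b)+h(b^+)\big)+m\Gamma(b),&j>r,\\[2pt]
h(b)+\frac m2\big(\Gamma(b)+\Gamma(b^-)\big),&j\le r,\ u\ge0,\\[2pt]
h(b^+)+\frac m2\big(\Gamma(b)-\Gamma(b^-)\big),&j\le r,\ u<0.
\end{cases}
\]
Recall that $h$ decreases strictly and $\Gamma$ increases strictly. For $m=m_j$, (\ref{kappa}) therefore gives $c_j\le\kappa_j$. Equality requires $|u|\le q_j$ in the first case and $u\ge q_{j-1}$ in the second, and it is impossible in the third. Under the assumptions of (a), compactness gives $c_j\le\kappa_j-c$ for $j=r+1$ or for $j=r$. This proves (a).

For (b), give the $j$-th field piece the label $m_j+\delta$. In the case $-$ its exponent lies strictly between $m_{j-1}/2$ and $m_j$, so it is inserted at $b=b_{j-1}+O(d(u))$. In the case $+$ its exponent lies strictly between $m_j/2$ and $m_{j+1}$, so $b=b_j+O(d(u))$. In both cases also $b_u=b+O(d(u))$. Hence (\ref{exp}) gives
\[
\Psi^\delta\le2N\psi(t)+2\delta y_j^\pm/m_j+Cv\big(|\delta|d(u)+1-t\big).
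\]
Apply Lemma~\ref{prob} with $y=y_j^\pm+\sgn(\delta)xv$. The expression in parentheses there is at most
\[
2D+Cv\big(\delta^2+d(u)^2+1-t\big)-2|\delta|xv .
\]
It remains to take $\delta=cx$ and $\delta=-cx$.
\end{proof}

\section{A sum rule}

For $1\le j\le k$ define the weights of the two errors across the $j$-th step,
\[
\pi_j^-=\Delta_j\PP_j\big(|R-q_{j-1}|\le\epsilon\big),\qquad \pi_j^+=\Delta_{j-1}\PP_{j-1}\big(\big||R|-q_j\big|\le\epsilon\big).
\]
Let $\Pi=\sum_j(\pi_j^++\pi_j^-)$ and $w=v/\sqrt N$. We shall see that, for small $w$, both $\pi_j^+$ and $\pi_j^-$ are close to $1/(y_j^+-y_j^-)$.

\begin{proposition}\label{ode}
There are constants $t_0<1$, $K$ and $K'$ with the following property. Suppose that $t\ge t_0$, $v\ge K\ln N$ and $D(t)\le\Lambda\ln N$. Then
\begin{align}
D'&\le C(N\Pi+D+1),\label{e0}\\
(1-t)D'&=\Lambda+O\Big(\sqrt{1-t}+\sqrt{\ln N/v}+w\sqrt{D+1}\Big).\label{e1}
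\end{align}
If moreover $w\ge K'\sqrt{D+1}$, then
\begin{equation}\label{e2}
v\Pi\le C\sqrt{D+1},\qquad \Pi\le C\big(e^{-cw^2}+N^{-10}\big).
\end{equation}
\end{proposition}

\begin{proof}
Put $\omega=\sqrt{(D+1)/N}$ and $\eta=C_1\big(\sqrt{1-t}+\sqrt{\ln N/v}\big)$. We first choose $C_1$ large. We then choose $t_0$ close to $1$ and $K$ large, so that $\eta$ is as small as needed. By Lemmas~\ref{fluc}, \ref{loc}(c) and \ref{step}, outside an event of $\PP_r$-probability $O(N^{-10})$ we have $|\hat Y_j|\le Cv$ for all $j$, and one of the following holds:
\begin{itemize}
\item $|R-q_r|\le\epsilon$;
\item $r\ge1$, $|R-q_{r-1}|\le\eta$ and $|\hat Y_r-y_r^-|\le\eta v$;
\item $r<k$, $|R-q_{r+1}|\le\eta$ and $|\hat Y_{r+1}-y_{r+1}^+|\le\eta v$, with $|R|$ in place of $R$ if $r=0$.
\end{itemize}
By the Cauchy--Schwarz inequality the exceptional event is negligible in all that follows. From (\ref{D}) and Lemma~\ref{loc}(a),
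\begin{equation}\label{s3}
D'=\frac N2\sum_j\big[\pi_j^+B(q_j,q_{j-1})+\pi_j^-B(q_{j-1},q_j)\big]+O(N\eta\Pi+D+1).
\end{equation}
This proves (\ref{e0}).

Choose $k$ values of $p$ with $\beta_p\ne0$. By Descartes' rule of signs, the corresponding matrix $(q_i^p)$, $1\le i\le k$, is invertible. So there is a polynomial $\chi(x)=\sum_p\alpha_px^p$ in these powers with $\chi(q_r)=\mathbf 1_{r\ge j}$ for all $r$. Applying (\ref{mom}) to $\chi$ we obtain
\begin{equation}\label{s2}
\pi_j^+-\pi_j^-=O(\omega+\eta\Pi).
\end{equation}

Now let $U(\sigma)=(N\sqrt t)^{-1}\sum_p\alpha_pH_p(\sigma)/\beta_p$. Its Gaussian covariance with $\mathcal H(\sigma')$ is $\chi(\sigma\cdot\sigma'/N)$. Integrating by parts in (\ref{dens}), we get an exact identity of Ghirlanda--Guerra type \cite{GG}:
\begin{equation}\label{rule}
\Cov_\PP(U,Y_j)=\E_j\chi(R)-\E_{j-1}\chi(R)-\sum_r\Delta_r\E_r\big[(\hat Y_j-\E Y_j)(\chi(R)-\mathbf 1_{r\ge j})\big].
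\end{equation}
The first two terms come from differentiating $Y_j=X_j-X_{j-1}$. The sum comes from differentiating the density. In it we have exchanged the two copies to replace $Y_j^1$ by $\hat Y_j$, and we have subtracted constants from $\chi$, since the other factor has mean zero.

By Lemma~\ref{fluc}, the standard deviation of $U$ is $O(N^{-1/2})$ and that of $Y_j$ is $O(\min(v,\sqrt N))$. The first two terms on the right give $1+O(\omega+\Pi)$. In the sum, the events $|R-q_r|\le\epsilon$ contribute $O(\omega\min(v,\sqrt N))$ by Lemma~\ref{loc}(a). Errors across a step other than the $j$-th contribute $O(\eta v\Pi)$, because on them $\chi(R)=\mathbf 1_{r\ge j}+O(\eta)$. Since $\eta v\ge1$, we conclude that
\begin{equation}\label{s1}
\pi_j^+(y_j^+-\E Y_j)+\pi_j^-(\E Y_j-y_j^-)=1+O\big(\omega\min(v,\sqrt N)+\eta v\Pi\big).
\end{equation}

As $\E Y_j=O(v)$, equations (\ref{s2}) and (\ref{s1}) give
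\[
\pi_j^\pm\cdot\tfrac12m_ja_j(q_j-q_{j-1})v=1+O(v\omega+\eta v\Pi).
\]
Summing over $j$ and both signs, with $\eta$ small, we get $v\Pi\le C(1+v\omega)$. The error above is therefore $O(\eta+v\omega)$. We insert this in (\ref{s3}) and use
\[
B(q_j,q_{j-1})+B(q_{j-1},q_j)=a_j(q_j-q_{j-1}).
\]
All dependence on the model cancels except for $1/m_j$, and (\ref{e1}) follows.

Finally, $\theta_j=\int_{q_{j-1}}^{q_j}q\,\xi''(q)\,dq$ lies strictly between $a_jq_{j-1}$ and $a_jq_j$. If $w\ge K'\sqrt{D+1}$ with $K'$ large, (\ref{EY}) gives $y_j^-+cv\le\E Y_j\le y_j^+-cv$. The first bound in (\ref{e2}) then follows from (\ref{s1}). Moreover, outside the exceptional event, an error across the $j$-th step forces $|\hat Y_j-\E Y_j|\ge cv/2$. The second bound follows from Lemma~\ref{fluc}.
\end{proof}

\section{Finite $N$ corrections}

We now integrate these estimates. Let $v_1=K\ln N$ and $t_1=1-v_1/N$. We follow $D$ until time $t_1$, or until it reaches $\Lambda\ln N$ if this happens first. There are three regimes.
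\begin{itemize}
\item While $w\ge\ln N$ we have $D'\le C(D+1)$. For $t\le t_0$ this follows from Lemma~\ref{loc}(a),(b). For $t\ge t_0$ it follows from (\ref{e0}) and the second bound in (\ref{e2}). Hence $D\le C$.
\item For $\ln N\ge w\ge(\ln N)^{1/4}$, (\ref{e0}) and the first bound in (\ref{e2}) give $(1-t)D'\le C\sqrt{D+1}$, as long as $w\ge K'\sqrt{D+1}$. Integration gives $\sqrt{D+1}\le C\ln\ln N$, so this condition holds throughout.
\item From $w=(\ln N)^{1/4}$ down to $v=v_1$ we use (\ref{e1}). The error terms, integrated against $dt/(1-t)$, give $O((\ln N)^{3/4})$. The main term, over the whole range, gives $\frac\Lambda2\ln N+O(\ln\ln N)$.
\end{itemize}
In particular $D$ does not reach $\Lambda\ln N$, and
\begin{equation}\label{Dt1}
D(t_1)=\frac\Lambda2\ln N+O\big((\ln N)^{3/4}\big).
\end{equation}

For $v\le v_1$ the gain in Lemma~\ref{step} no longer compensates for $D$. The trivial bound $D(1)-D(t_1)\le Cv_1$ is as large as the term we are computing, so a different argument is needed. The next lemma is a simple quantitative form of the synchronization of overlaps \cite{P}. The covariance bound in its proof is familiar from stochastic localization \cite{EM}.

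\begin{lemma}\label{order}
Let $0\le i<j\le k$, and let $G:[-1,1]\to[0,1]$ be a fixed Lipschitz function. Then
\[
\E_i\big[G(R)\big(|R|-\E_jR\big)\big]\le C_G\,v^{-1/2}.
\]
The same holds in the shifted system, uniformly in $\delta$.
\end{lemma}

\begin{proof}
Write $(x,y)=x\cdot y/N$ and $M_l=\E[\sigma|\cF_l]=\nabla X_l$, where $\nabla$ acts on the accumulated field. We have
\[
\nabla^2X_{l-1}=\E[\nabla^2X_l|\cF_{l-1}]+m_l\Cov(M_l|\cF_{l-1}).
\]
By downward induction,
\begin{equation}\label{hess}
m_1\Cov(\sigma|\cF_l)\le\nabla^2X_l\le\Cov(\sigma|\cF_l).
\end{equation}
The Fisher information matrix of the law of $z_j$ given $\cF_{j-1}$ is non-negative. It equals $I/((1-t)a_j)-m_j\E[\nabla^2X_j|\cF_{j-1}]$. With (\ref{hess}) this gives $\E[(\sigma-M_j,e)^2|\cF_{j-1}]\le C/v$ for every fixed vector $e$ with $|e|^2\le N$. Under $\PP_i$ the two copies are independent given $\cF_i$. Therefore, in $L^2(\PP_i)$,
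\begin{equation}\label{RM}
R=(M_j^1,\sigma^2)+O(v^{-1/2})=(M_j^1,M_j^2)+O(v^{-1/2}).
\end{equation}

By Lemma~\ref{fluc}, the variable
\[
J=\frac{z_{j+1}^1\cdot\sigma^1}{a_{j+1}v}-\frac{z_j^1\cdot\sigma^1}{a_jv}
\]
has variance $O(1/v)$. By (\ref{ibp}) its mean is $\Delta_j\E_jR$. Both fields belong to the first copy only, and integration by parts gives $\E_i[G(R)J]=\Delta_j\E_i[G(R)(\sigma^1,M_j^1)]$. Hence
\[
\E_i\big[G(R)\big((\sigma^1,M_j^1)-\E_jR\big)\big]=O(v^{-1/2}).
\]
Using (\ref{RM}), we replace $G(R)$ by $G((M_j^1,\sigma^2))$, average over $\sigma^1$ given level $j$, and restore $G(R)$. This proves the same estimate with $(M_j^1,M_j^1)$ in place of $(\sigma^1,M_j^1)$. It also holds for the second copy. We conclude by (\ref{RM}) and the inequality $2|(M_j^1,M_j^2)|\le(M_j^1,M_j^1)+(M_j^2,M_j^2)$.
\end{proof}

We apply the lemma for $t\ge t_1$, in the shifted system with $\delta=v_1^{-1/4}$. In this range $D+v\le C\ln N$. By Lemma~\ref{loc}(c), $d(R)\le N^{-1/3}$ except with probability $O(N^{-10})$.

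Consider the measure $\sum_r\tilde\Delta_r\tilde\PP_r(|R|\in\cdot\,)$, whose total mass is $1-s$. By (\ref{momt}) and the invertibility of $(q_i^p)$, it gives mass $\Delta_i+O(N^{-1/3})$ to the $N^{-1/3}$-neighbourhood of $q_i$. Put $\tilde D=N\psi-\tilde\varphi$. Equation (\ref{phider}) then gives
\begin{equation}\label{Dtil}
\tilde D'=\frac N2\Big(\sum_{j=1}^k\Delta_jb_j\big(q_j-\tilde\E_jR\big)+O(\delta)\Big).
\end{equation}

Let $G(x)$ be $0$ for $|x|\le q_{j-1}+\epsilon$, $1$ for $|x|\ge q_j-\epsilon$, and linear in $|x|$ in between. Then $\sum_r\tilde\Delta_r\tilde\E_rG(R)=1-m_j+O(N^{-1/3})$. The terms with $r\ge j$ supply at most $1-m_j-\delta$. So there is $i<j$ with $\tilde\E_iG(R)\ge\delta/2$, and Lemma~\ref{order} gives
\[
q_j-\tilde\E_jR\le C\delta^{-1}v^{-1/2}+CN^{-1/3}.
\]
By (\ref{shift}), $\tilde D(1)=D(1)$ and $\tilde D(t_1)\le D(t_1)$. Integrating (\ref{Dtil}) we find
\[
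0\le D(1)-D(t_1)\le C\big(\delta v_1+\delta^{-1}v_1^{1/2}\big)=O\big((\ln N)^{3/4}\big).
\]
Together with (\ref{Dt1}), this proves Theorem~\ref{main} for $F(s)=s^{-1}\ln\ov{Z_N^s}$, $0<s<m_1$.

It remains to reach $F(0)=\ov{\ln Z_N}$. We use the convexity argument of Auffinger and Chen \cite{AC}. Regard $\ln Z_N$ as a convex Lipschitz function of the couplings. The Bou\'e--Dupuis formula \cite{BD} gives
\[
F(s)=\sup_u\mathbf E\Big[\ln Z_N\Big(W_1+s\int_0^1u\Big)-\frac s2\int_0^1|u|^2\Big],
\]
where $W$ is a Brownian motion in the space of couplings and $u$ ranges over adapted square integrable processes. Hence $F$ is convex. It is also increasing, so
\[
2F(m_1/4)-F(m_1/2)\le F(0)\le F(m_1/4).
\]
Both sides have the required expansion. This completes the proof of Theorem~\ref{main}. \qed

\section{Models with any number of steps}\label{ex}

Parisi solutions of arbitrary finite depth were constructed by Aronow and Lopatto \cite{AL2}, who add one step at a time by means of an interaction of high degree. We use their idea to check that our particular hypotheses can be met.

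\begin{proposition}
For any $0<m_1<\dots<m_k<1$ there is an even mixture with $2k$ non-zero coefficients whose Parisi solution is non-degenerate and has these block sizes.
\end{proposition}

\begin{proof}
The numbers $m_j$ and $b_j$, $j\le k$, determine $\Gamma$ on $[0,\infty)$ without reference to $\xi$. As in (\ref{hess}), $m_1(1-\phi'^2)\le\phi''\le1-\phi'^2$. It\^o's formula for $\sqrt{1-\phi'(b,x_b)^2}$ then gives
\begin{equation}\label{tail}
\Gamma'(b)\le1-\Gamma(b)\le e^{-m_1^2b/2}.
\end{equation}
Put $q_j=\Gamma(b_j)$ and $\Omega(x)=\int_0^x\Gamma^{-1}$, where $\Gamma^{-1}$ is the inverse function. It is enough to find $b_j$ and $\xi$ such that
\begin{equation}\label{touch}
\Omega-\xi\ge c\,d(\cdot)^2\ \text{ on }[0,1],\qquad \Omega(q_j)=\xi(q_j)\quad(0\le j\le k).
\end{equation}
Indeed, this implies $\xi'(q_j)=b_j$ and $\xi''(q_j)\Gamma'(b_j)<1$. Also, for $b=\xi'(q)$ and $x=\Gamma(b)$, we have $f(q)=\Omega(x)-\xi(x)+B(x,q)$. This is non-negative and vanishes exactly at $q_0,\dots,q_k$.

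For $k=0$, (\ref{touch}) holds with $\xi=0$. Let $m=m_k$. Suppose that (\ref{touch}) holds for data, marked by $\circ$, with $k-1$ steps, $2k-2$ monomials and block sizes $m_j/m$. Take $b_j=b_j^\circ/m^2$ for $j<k$, and let $b_k=L\to\infty$.

The function $(2\cosh x)^m-2\cosh mx$ is bounded, as are its derivatives. So, for bounded $b$, the $x$-derivatives of $\phi(b,x)$ converge uniformly to those of $m^{-1}\phi^\circ(m^2b,mx)$. Hence $\Gamma(b)\to\Gamma^\circ(m^2b)$ locally in $C^1$. It follows that $\Omega\to\Omega^\circ/m^2$ in $C^2$ on compact subsets of $[0,1)$. By (\ref{tail}) the convergence is uniform on $[0,1]$, and $1-q_k$ is exponentially small in $L$.

Let $\varrho=(\Omega^\circ(1)-\xi^\circ(1))/m^2>0$, and take an even $p$ with $L/p\to3\varrho/2$. We look for $\xi=\hat\xi+\alpha x^p+\alpha'x^{2p}$, where $\hat\xi$ has the same monomials as $\xi^\circ$. We impose the $2k$ linear equations $\xi(q_j)=\Omega(q_j)$, $\xi'(q_j)=b_j$, $1\le j\le k$, and divide the last one by $p$. The system converges to a block triangular one. Its first block is invertible by Descartes' rule, with solution $\hat\xi=\xi^\circ/m^2$. Its second block is $\alpha+\alpha'=\varrho$, $\alpha+2\alpha'=3\varrho/2$. Thus $\hat\xi\to\xi^\circ/m^2$ and $\alpha,\alpha'\to\varrho/2$, so all coefficients are positive for large $L$.

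It remains to check the inequality in (\ref{touch}). Fix a small $\epsilon'>0$. On $[0,1-\epsilon']$ it follows from the $C^2$ convergence, since $\Omega-\xi$ has double zeros at the $q_j$. On $[1-\epsilon',1-1/p]$ we have $\Omega-\hat\xi\ge3\varrho/4$, while $\xi-\hat\xi\le\varrho/2$. On $[1-1/p,1]$ we have $\xi'\ge cL$ and $\xi''\le CL^2$. At any critical point of $\Omega-\xi$ in this interval, (\ref{tail}) gives $\Omega''\ge e^{cL}$, so the point is a non-degenerate minimum. Therefore $q_k$ is the only critical point there, and (\ref{touch}) follows.
\end{proof}

\section{Conclusions}

Under the hypotheses of Theorem~\ref{main}, the leading correction to the Parisi formula depends on the model only through the block sizes. Each step contributes the term that \cite{CPV} attributes to one additional saddle point integration.

The identity (\ref{rule}) shows where this term comes from. The variable $Y_j$ is conjugate to the block size $m_j$. If the overlaps followed the hierarchy exactly, (\ref{rule}) would force $Y_j$ to fluctuate on the scale $\sqrt N$. But $Y_j$ has only a range of order $v$ at its disposal. For $v\ll\sqrt N$ the overlaps must therefore deviate from the hierarchy, at the two ends of this range, by an amount that the identity determines.

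We expect the true error in Theorem~\ref{main} to be of order one, but we have not proved this, and we have not computed the constant term proposed in \cite{CPV}. The proof does not cover odd interactions, a magnetic field, or continuous replica symmetry breaking.

\end{document}
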